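# A SHARP DISCOUNT THRESHOLD FOR ROBUST INVERSE REINFORCEMENT LEARNING IN LIPSCHITZ STATE-ADVERSARIAL MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that learns from an attacked expert may itself be attacked in a different way. The guarantee stated for State-Adversarial Max-Margin IRL (SAMM-IRL) has an error floor linear in the perturbation radius $\delta$, but it keeps the expert's adversary frozen. We determine the best possible guarantee when the adversary re-optimizes against the learner. We assume finite models, $L$-Lipschitz features with $L\delta\le 1/2$, nonexpansive transitions, a full-support initial distribution, and unlimited demonstrations from an expert that is robustly optimal among stationary policies. Over models of all sizes, the minimax regret is, up to absolute constants,

$$\gamma\min\left\{\frac1{1-\gamma},\ \frac{L\delta}{(1-2\gamma)_+}\right\}.$$

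It therefore vanishes with $\delta$ exactly when the discount factor $\gamma$ is below $1/2$. For fixed $\gamma\ge1/2$ and at most $m$ actions, with $m$ sufficiently large, it is $\Theta(\min\{1,L\delta\log m/\log\log m\})$.

## 1 INTRODUCTION

A robot or vehicle trained on corrupted sensor data is useful only if it withstands the corruption it meets after deployment. State-Adversarial Markov Decision Processes (SA-MDPs) model this difficulty through an adversary that replaces each true state by a nearby report (Zhang et al., 2020). Inverse Reinforcement Learning (IRL) adds a second difficulty: the reward is unknown, and the learner sees only how an expert responded to one adversary.

The SAMM-IRL paper (Anonymous) studies this problem under Resilient State Optimality (RSO), in which the expert maximizes worst-case value averaged over the initial distribution. Its Theorem 4 states that the expert's feature expectations can be matched to any accuracy above $2\varepsilon_0$, where $\varepsilon_0=L\delta/(1-\gamma)$. There the learner faces the adversary that was optimal against the *expert*. The natural improvement is a bound of the same order in the RSO criterion itself, where the learner faces its *own* optimal adversary.

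We determine how far this improvement can go. We take a favorable setting: transitions are known and nonexpansive, every state has positive initial probability, and demonstrations are unlimited. An agent that knew the reward would lose only $O_\gamma(L\delta)$ to any attack. For $\gamma<1/2$, a learner can do as well. For $\gamma\ge1/2$, there are models in which every learner has regret $\Omega(1/(1-\gamma))$, however small $\delta$ is.

The threshold comes from RSO. To maximize average value, a stationary expert may shift a loss from a likely state to an unlikely neighbor. Each shift can multiply the loss by nearly $\gamma/(1-\gamma)$, and the shifts can be chained. We use such a chain to make an exactly optimal expert demonstrate rare, costly actions that the learner cannot recognize and a new adversary can trigger. For fixed $\gamma\ge 1/2$ we also find the exact order of dependence on the number of actions, with a maximum-entropy algorithm that attains it.

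## 2 RELATED WORK

SAMM-IRL adapts the feature matching of Abbeel & Ng (2004). Its optimality criterion addresses the fact that a policy optimal at every state may not exist under partial observation (Singh et al., 1994) or state attacks (Zhang et al., 2020), even with memory (Kaplowitz et al., 2026). Han et al. (2024) use the same criterion in multi-agent games and prove that a maximizer exists. Abel et al. (2016) show that policies computed from suitable approximate abstractions are nearly optimal at every state. Our Theorem 1 gives the sharp statewise bound for the RSO maximizer, which behaves quite differently.

The closest lower bounds concern imitation in Markov games. Tang et al. (2024) show that matching occupancy measures does not protect against strategic deviations. Freihaut et al. (2025) prove a gap of order $1/(1-\gamma)$ for every non-interactive learner, even with known transitions. We borrow their idea of hiding information in undemonstrated situations. Their constructions use unvisited states and impose no smoothness. Here every true state is visited, every unseen report is within $\delta$ of a seen one, and the model is Lipschitz. For $\gamma<1/2$ these conditions do remove the obstruction, so a different mechanism is needed above the threshold.

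Our algorithm builds on maximum causal entropy IRL (Ziebart et al., 2010; Ho & Ermon, 2016). Memarian et al. (2021) use Lipschitz regularization to make adversarial imitation tolerate observation noise. Our likelihood-ratio estimate is that of the exponential mechanism (McSherry & Talwar, 2007), and Lecuyer et al. (2019) connected such estimates to robustness. Our one-coordinate attack is in the spirit of attacks on product spaces (Mahloujifar et al., 2019).

## 3 BACKGROUND

### 3.1 STATE-ADVERSARIAL MDPS

We consider an SA-MDP $(\mathcal S,\mathcal A,B,r,P,P_0,\gamma)$ with finite $\mathcal S$ and $\mathcal A$ and with $\gamma\in(0,1)$. The state space carries a metric $d$, and

$$s\in B(s)\subseteq\{o:d(s,o)\le\delta\}.$$

At state $s$, an adversary $\nu$ chooses a report $o\in B(s)$, and the agent acts on that report. Rewards and transitions depend on the true state. With $V_{\pi\circ\nu}$ the expected discounted return, define

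$$\underline V_\pi(s)=\inf_\nu V_{\pi\circ\nu}(s),\qquad J(\pi)=\mathbb E_{S_0\sim P_0}\,\underline V_\pi(S_0).$$

Adversaries may depend on history. We write $V^*$ for the optimal value without perturbations.

Against a stationary policy the adversary faces a finite MDP. Thus $\underline V_\pi$ is the unique fixed point of the monotone $\gamma$-contraction

$$(T^\pi V)(s)=\min_{o\in B(s)}\sum_a\pi(a|o)\Big[r(s)+\gamma\sum_{s'}P(s'|s,a)V(s')\Big],\tag{1}$$

and any map $\nu^*:\mathcal S\to\mathcal S$ selecting minimizers at the fixed point is an optimal adversary (Zhang et al., 2020).

An *RSO policy* maximizes $J$ among stationary, possibly randomized, policies. One exists by continuity and compactness.

### 3.2 INVERSE REINFORCEMENT LEARNING

The reward is $r(s)=\langle\mathbf w,\phi(s)\rangle$, where $\phi:\mathcal S\to[0,1]^k$ is known and $\|\mathbf w\|_1\le1$. We assume $\|\phi(s)-\phi(s')\|_2\le L\,d(s,s')$ and write

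$$\eta=L\delta\in(0,1/2],\qquad H=\frac1{1-\gamma},\qquad\varepsilon_0=H\eta.$$

Demonstrations come from an RSO policy $\pi_E$ under an optimal adversary $\nu^*:\mathcal S\to\mathcal S$. They record the believed trajectory $(\nu^*(S_t),A_t)_{t\ge0}$.

## 4 THE LIMITS OF ROBUST IMITATION

We add one assumption to the SAMM-IRL model. Since it restricts the instances, our lower bounds also hold without it.

**Assumption 1.** *$P_0$ has full support. Transitions are nonexpansive: the Wasserstein-1 distance between $P(\cdot|s,a)$ and $P(\cdot|s',a)$ is at most $d(s,s')$ for all $s,s',a$.*

**Definition 1** (Minimax Robust Regret). *A learner receives the whole model except $\mathbf w$, together with the exact law of the believed trajectory. It returns a policy $\hat\pi$, possibly randomized and history-dependent. Let*

$$\mathcal R(\gamma,\eta)=\inf_{\text{learners}}\ \sup\ \big[J(\pi_E)-J(\hat\pi)\big],$$

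*where the supremum is over models satisfying Assumption 1, reward weights, RSO experts and their optimal adversaries. Let $\mathcal R_m(\gamma,\eta)$ be the same quantity for models with at most $m$ actions.*

Our first two results are governed by

$$F=\begin{cases}\min\{H,\ \eta/(1-2\gamma)\},&\gamma<1/2,\\ H,&\gamma\ge1/2.\end{cases}$$

### 4.1 Statewise Loss of Resilient State Optimality

**Theorem 1** (Statewise Loss of RSO Policies). *Let $\gamma\in(0,1)$ and $\eta\in(0,1/2]$.*

*(a) Under Assumption 1, every RSO policy satisfies $V^*(s)-\underline V_\pi(s)\le12\gamma F$ at every state.*

*(b) Some model satisfying Assumption 1, with two actions, one feature and deterministic transitions, has the following properties. A constant-action policy is within $\gamma\varepsilon_0$ of $V^*$ at every state. At one state, the worst-case value of every RSO policy is at least $\gamma F/6$ below that of the constant-action policy.*

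*Proof Sketch.* Let $U$ be the largest statewise loss of an RSO policy. Up to an error of order $\gamma\varepsilon_0$, the policy never gives up more than $\gamma U$ in one step, since that is the most it could save later. This gives $U\lesssim\gamma U/(1-\gamma)$ plus an error term, which bounds $U$ only when $\gamma<1/2$.

For (b) we build a ladder. On each level, a likely state waits once to avoid a trap on the level below. An unlikely neighbor can be shown the same report forever, so it waits forever and becomes the next, deeper trap. See Appendices A.2 and A.3. ∎

### 4.2 The Discount Threshold

**Theorem 2** (Minimax Robust Regret). *For all $\gamma\in(0,1)$ and $\eta\in(0,1/2]$,*

$$\frac{\gamma F}{4608}\le\mathcal R(\gamma,\eta)\le40\,\gamma F.$$

*The lower bound holds even if the learner is also given $\nu^*$ and the law of the true trajectory. Its instances have three further properties:*

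1. *Each $B(s)$ is the full closed ball of radius $\delta$.*
2. *The expert is also optimal among stationary policies against the frozen adversary $\nu^*$.*
3. *$\phi(\nu^*(s))=\phi(s)$ for every $s$.*

*Proof Sketch.* For the upper bound, copy the expert at the nearest demonstrated report and apply Theorem 1(a).

For the lower bound, index states and actions by long words. An action is good at a state if the two words are close, unless the action has one secret letter in one secret position. The ladder compels the expert to demonstrate each state's own word, including the few words that contain the secret letter. The demonstrations therefore reveal nothing about the secret. A new adversary writes that letter into the report, and the learner must either copy it or change much of the word. See Appendices A.2 and A.4. ∎

**Remark 1.** *Property 2 is the optimality assumption used in the analysis of SAMM-IRL. By property 3, believed and actual feature expectations under $\nu^*$ coincide for every policy. A learner that copies the demonstrations matches both exactly, and the lower bound still applies to it.*

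### 4.3 Bounded Action Sets

Above the threshold, a learner needs a policy that an attack cannot steer toward the expert's rare mistakes. Algorithm 1 produces one. Put $\lambda=2\gamma HL$ and $\sigma=\lambda\delta$. Let $\mathcal F$ be the set of functions $f:\mathcal S\times\mathcal A\to[0,H]$ that are $\lambda$-Lipschitz in the state. For a policy in the unperturbed MDP, let $\rho_\pi(s,a)=\sum_t\gamma^t\Pr(S_t=s,A_t=a)$.

---

**Algorithm 1** Maximum-Entropy IRL with Rising Temperature

1. **Input:** the model, a bound $m\ge\max\{3,|\mathcal A|\}$, and the believed occupancy $\tilde\rho_E(o,a)=\sum_t\gamma^t\Pr(\nu^*(S_t)=o,A_t=a)$.
2. Set $\beta=\frac12\ln\ln m$ and $\tau_t=\dfrac{2\sigma H\gamma^{-t/2}}{\beta(1-\sqrt\gamma)}$.
3. Let $K(\pi)=\mathbb E_\pi\sum_t\gamma^t\tau_t\,\mathrm{KL}(\pi_t\,\|\,\mathrm{uniform})$, where $\pi_t$ is the action distribution used at time $t$. Let $\Psi(f)=\min_\pi\{\langle\rho_\pi,f\rangle+K(\pi)\}$.
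4. Choose $f\in\mathcal F$ maximizing $\Psi(f)-2\langle\tilde\rho_E,f\rangle$.
5. **Output:** the time-dependent softmax policy $\pi^f$ attaining $\Psi(f)$, applied to reports.

---

The rising temperature bounds the adversary's total influence over an infinite trajectory. The factor 2 in step 4 keeps the fitted cost small, so that the losses due to entropy and to the attack add instead of multiplying.

**Theorem 3** (Dependence on the Number of Actions). *For all $\gamma\in(0,1)$, $\eta\in(0,1/2]$ and $m\ge3$, Algorithm 1 gives*

$$\mathcal R_m(\gamma,\eta)\le80H^4\eta\,\frac{\ln m}{\ln\ln m}.$$

*Moreover, for every $\gamma$ there is $m_\gamma$ such that, for all $m\ge m_\gamma$ and $\eta\in(0,1/2]$,*

$$\mathcal R_m(\gamma,\eta)=\begin{cases}\Theta_\gamma(\eta),&\gamma<1/2,\\[2pt] \Theta_\gamma\!\left(\min\left\{1,\ \eta\,\dfrac{\ln m}{\ln\ln m}\right\}\right),&\gamma\ge1/2.\end{cases}$$

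*Proof.* See Appendices A.5 and A.6. ∎

## 5 EXAMPLE AND DISCUSSION

Take $\eta=10^{-6}$. At $\gamma=0.45$, Theorem 1(a) shows that no RSO policy loses more than $5.4\cdot10^{-5}$ at any state. At $\gamma=0.9$, the ladder of Appendix A.3 with $n=21$ has 176 states. A constant-action policy loses at most $9\cdot10^{-6}$ at each of them, whereas every RSO policy loses more than $2.5$ at one of them.

Our lower bounds are worst-case statements. They use very uneven initial distributions and the stationarity built into RSO. For fixed $\gamma\ge1/2$, constant regret requires $\exp(\Theta(\eta^{-1}\log\eta^{-1}))$ actions as $\eta\to0$, by Theorem 3. In our construction the actions are essentially words of length $\Theta(1/\eta)$.

At exactly $\gamma=1/2$, the lower bound in Theorem 3 uses ties between optimal choices, and we do not claim property 2 for those instances.

## 6 CONCLUSION

Under Assumption 1, an error floor that is linear in $\delta$ and independent of model size survives a re-optimizing adversary exactly when $\gamma<1/2$. For larger fixed discounts, the floor grows by a factor of order $\log m/\log\log m$ until it becomes trivial. We have not studied finite-sample rates or the sharp dependence on $H$ in Theorem 3.

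## REFERENCES

- P. Abbeel and A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.
- D. Abel, D. Hershkowitz, and M. Littman. Near optimal behavior via approximate state abstraction. ICML, 2016.
- Anonymous. Robust inverse reinforcement learning under state adversarial perturbations. Manuscript.
- T. Freihaut, L. Viano, V. Cevher, M. Geist, and G. Ramponi. Learning equilibria from data: Provably efficient multi-agent imitation learning. arXiv:2505.17610, 2025.
- S. Han et al. What is the solution for state-adversarial multi-agent reinforcement learning? TMLR, 2024.
- J. Ho and S. Ermon. Generative adversarial imitation learning. NeurIPS, 2016.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- B. Kaplowitz et al. Epsilon-Nash equilibria in history-dependent SA-MDPs. arXiv:2609.18829, 2026.
- M. Lecuyer et al. Certified robustness to adversarial examples with differential privacy. IEEE S&P, 2019.
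- S. Mahloujifar, D. Diochnos, and M. Mahmoody. The curse of concentration in robust learning. AAAI, 2019.
- F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
- F. Memarian et al. On the benefits of inducing local Lipschitzness for robust generative adversarial imitation learning. arXiv:2107.00116, 2021.
- E. Rachelson and M. Lagoudakis. On the locality of action domination in sequential decision making. ISAIM, 2010.
- S. Singh, T. Jaakkola, and M. Jordan. Learning without state-estimation in partially observable Markovian decision processes. ICML, 1994.
- J. Tang, G. Swamy, F. Fang, and Z. S. Wu. Multi-agent imitation learning: Value is easy, regret is hard. arXiv:2406.04219, 2024.
- H. Zhang et al. Robust deep reinforcement learning against adversarial perturbations on state observations. NeurIPS, 2020.
- B. Ziebart, J. A. Bagnell, and A. Dey. Modeling interaction via the principle of maximum causal entropy. ICML, 2010.

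## A PROOFS

### A.1 PRELIMINARIES

Write $Pg(s,a)=\sum_{s'}P(s'|s,a)g(s')$. The reward is $L$-Lipschitz, and its values lie in an interval of length at most 1. Under Assumption 1, $P$ does not increase Lipschitz constants. Value iteration then shows that $V^*$ is $HL$-Lipschitz (cf. Rachelson & Lagoudakis, 2010). Hence the action gap

$$\Delta(s,a)=\gamma\Big(\max_{a'}PV^*(s,a')-PV^*(s,a)\Big)$$

belongs to $\mathcal F$. Moving $s$ by at most $\delta$ changes it by at most $\sigma=2\gamma H\eta$. We write $\Delta(s,\pi(o))=\sum_a\pi(a|o)\Delta(s,a)$.

Let $u_\pi=V^*-\underline V_\pi$. Telescoping gives the performance difference identity (Kakade & Langford, 2002),

$$u_\pi(s)=\sup_\nu\ \mathbb E_{\pi\circ\nu}\Big[\sum_t\gamma^t\Delta(S_t,A_t)\ \Big|\ S_0=s\Big].\tag{2}$$

We use three consequences of these definitions.

- Every policy has $0\le u_\pi\le\gamma H$, since the first reward does not depend on the policy.
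- A stationary policy that plays a zero-gap action for each report has $u_\pi\le\sigma H$.
- The regret of $\hat\pi$ is at most $\mathbb E_{P_0}u_{\hat\pi}$.

### A.2 UPPER BOUNDS IN THEOREMS 1 AND 2

The bound $\gamma H$ settles both claims when $F=H$. Assume otherwise. Then $\gamma<1/2$, $H\le2$ and $\sigma\le4\gamma\eta$.

**Theorem 1(a).** Let $\pi$ be an RSO policy, $u=u_\pi$ and $U=\max_su(s)$. By (1),

$$u(s)=\max_{o\in B(s)}\sum_a\pi(a|o)\big[\Delta(s,a)+\gamma Pu(s,a)\big].\tag{3}$$

Call $o$ *bad* if $\Delta(o,\pi(o))>\gamma U+2\sigma$. Let $\pi'$ play a zero-gap action at bad reports and agree with $\pi$ elsewhere. For a bad $o\in B(s)$,

$$\sum_a\pi'(a|o)\big[\Delta(s,a)+\gamma Pu(s,a)\big]\le\sigma+\gamma U<\Delta(s,\pi(o))\le u(s).$$

The other terms in (3) are unchanged. Monotonicity and contraction therefore give $u_{\pi'}\le u$. Since $\pi$ is an RSO policy and $P_0$ has full support, $u_{\pi'}=u$.

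For every $o\in B(s)$ we have $\Delta(s,\pi'(o))\le\gamma U+3\sigma$. By (2), $U\le H(\gamma U+3\sigma)$. Thus

$$U\le\frac{3\sigma}{1-2\gamma}\le\frac{12\gamma\eta}{1-2\gamma}.\qquad∎$$

**Theorem 2, upper bound.** For each $o$, let $\bar o$ be a nearest state that is reported with positive probability at time 0. Full support implies that $\nu^*(o)$ is so reported, so $d(o,\bar o)\le\delta$. The demonstrations determine $\pi_E(\cdot|\bar o)$. Set $\hat\pi(\cdot|o)=\pi_E(\cdot|\bar o)$.

Since $\bar o\in B(\bar o)$, equation (3) for $\pi_E$ gives $\Delta(\bar o,\pi_E(\bar o))\le U$. Hence $\Delta(s,\hat\pi(o))\le U+2\sigma$ whenever $o\in B(s)$. By (2), the regret is at most

$$H(U+2\sigma)\le\frac{10\sigma}{1-2\gamma}\le\frac{40\gamma\eta}{1-2\gamma}.\qquad∎$$

### A.3 THE LADDER AND THEOREM 1(b)

**Conventions.** Our constructions use nonnegative costs and a graph on the states. Within a component, $d$ is $\delta$ times the graph distance. Different components are at a common distance exceeding $\delta$, $\sqrt k/L$ and all component diameters. The set $B(s)$ is the closed $\delta$-ball, consisting of $s$ and its neighbors. Both Lipschitz conditions then need to be checked only on edges.

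**Construction.** Define

$$c_0=0,\qquad c_j=2\gamma c_{j-1}+\eta.$$

Then $c_j-c_{j-1}=\eta(2\gamma)^{j-1}$ and $c_{j+1}\le3c_j$ for $j\ge1$. Fix $n\ge1$ with $c_n\le1/2$.

The ladder has states $(j,e,\ell)$, with level $j\in\{0,\dots,n\}$, row $e\in\{0,1\}$ and lane $\ell\in\{0,1,2,3\}$. Edges join $(j,e,\ell)$ to $(j,e,\ell+1)$. The cost of a state is

$$e\,c_j+\eta\,\mathbf 1[\ell\ge1]\in[0,1].$$

States of level 0 are absorbing. For $j\ge1$, the transitions from either row are:

| Lane | Go | Wait |
|---|---|---|
| 0 | $(j-1,0,0)$ | $(j,1,0)$ |
| 1, 2 | $(j-1,0,0)$ | $(j,1,1)$ |
| 3 | $(j-1,0,1)$ | $(j,1,0)$ |

Across an edge, costs differ by at most $\eta$, and successors are equal or adjacent. Both Lipschitz conditions hold.

Let $\pi_E$ go on reports in lanes 0 and 1, and wait on reports in lanes 2 and 3. Let $\nu^*$ be truthful in lane 0 and report $(j,e,2)$ at $(j,e,\ell)$ for $\ell\ge1$. Write $C_\pi$ for the discounted cost of $\pi\circ\nu^*$, and put $C=C_{\pi_E}$. Following the trajectories gives

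$$C(j,0,0)=0,\qquad C(j,1,0)=c_j,\qquad C(j,1,1)=G_j:=H(c_j+\eta),$$

$$C(j,0,1)=\Lambda_j:=\eta+\gamma G_j=H(\eta+\gamma c_j).$$

The recurrence for $c_j$ implies

$$\Lambda_{j-1}-c_j=\gamma H(c_j-c_{j-1})>0.\tag{4}$$

Call $s^\dagger=(n,0,1)$ the *trap*, and put $\Lambda=\Lambda_n$. Every ladder state has $C\le G_n\le\Lambda/\gamma$.

Finally, let

$$z=1+\max_{1\le j\le n}\frac{6G_j}{\gamma(c_j-c_{j-1})}.$$

Assign weight $p(j,e,3)=z^{n-j+1}$ for $j\ge1$, and weight 1 to all other states. The total weight $Z$ is at most $8(n+1)z^n$ and depends only on $\gamma$ and $n$.

**Lemma 1.** *The adversary $\nu^*$ is optimal against $\pi_E$. Every stationary $\pi$ satisfies*

$$\langle p,C_\pi-C\rangle\ge\big(\Lambda-C_\pi(s^\dagger)\big)_+.\tag{5}$$

*The left side is positive if $\pi$ goes with positive probability at some report $(j,e,2)$ with $j\ge1$.*

*Proof.* In lanes 0 and 3, all available reports induce the same action. In lanes 1 and 2 of a level $j\ge1$, waiting has continuation cost $G_j$ and going has continuation cost 0. The adversary $\nu^*$ induces waiting there, so it is optimal by (1).

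For $t\in\{0,1\}$, add weight $t$ at $s^\dagger$ to obtain initial weights $p_t$. Let $\omega$ be the discounted state occupancy of $\pi\circ\nu^*$ from $p_t$. Telescoping gives

$$\langle p_t,C_\pi-C\rangle=\sum_s\omega(s)\sum_a\pi(a|\nu^*(s))\big[\mathrm{cost}(s)+\gamma PC(s,a)-C(s)\big].$$

The bracket vanishes at level 0 and for the expert's action. For the other action at level $j\ge1$, it equals:

- $\gamma c_j$ in lane 0;
- $-\gamma G_j$ in lanes 1 and 2;
- $\gamma(\Lambda_{j-1}-c_j)$ in lane 3.

Lane 0 is never left, and lane 3 is never entered. So a trajectory visits lanes 1 and 2 of level $j$ only if it starts there or in lane 3 of level $j+1$. These starting states have total weight at most $6z^{n-j}$. The occupancy of those two lanes at level $j$ is therefore at most $6Hz^{n-j}$. Also $\omega(j,e,3)\ge z^{n-j+1}$.

By (4), the three states reported as $(j,e,2)$ together contribute at least

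$$\pi(\mathrm{go}\,|\,j,e,2)\ \gamma Hz^{n-j}\big[z\gamma(c_j-c_{j-1})-6G_j\big].$$

The last factor is positive by the choice of $z$. Thus $\langle p_t,C_\pi-C\rangle\ge0$, with the stated strictness. The cases $t=0$ and $t=1$ together give (5). ∎

**Choice of depth.** Let $c^*=\min\{1/2,\lim_jc_j\}$. Then $c^*\ge\eta$ and $Hc^*\ge F/2$. Take the first $n\ge1$ with $c_n\ge c^*/3$. Since $c_1=\eta$ and $c_{j+1}\le3c_j$, we have $c_n\le c^*\le1/2$. For this $n$,

$$G_n\ge F/6,\qquad\Lambda\ge Hc_{n+1}/2\ge F/12.\tag{6}$$

**Proof of Theorem 1(b).** Take $P_0=p/Z$, let the single feature be the cost, and set $\mathbf w=-1$. For stationary $\pi$, Lemma 1 gives

$$-J(\pi)\ge\langle P_0,C_\pi\rangle\ge\langle P_0,C\rangle=-J(\pi_E).$$

Hence $\pi_E$ is an RSO policy, and every RSO policy waits at all reports $(j,e,2)$ with $j\ge1$. Under $\nu^*$, every RSO policy therefore pays $\eta+\gamma G_n$ from the trap. The policy that always goes pays $\eta$, and the difference is at least $\gamma F/6$ by (6).

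From any state, always going pays at most $\eta$ per step after the first. Its loss is thus at most $\gamma H\eta$. ∎

### A.4 LOWER BOUND IN THEOREM 2

**Construction.** Take a ladder with $c_n\le1/2$ and an integer $q\ge2$. Set

$$D=1+\lceil c_n/\eta\rceil,\qquad b=\frac{\Lambda}{6H}=\frac{\eta+\gamma c_n}6.$$

Then $D\ge2$ and $b\le\min\{1,D\eta\}/6$. A *word* is an element of $[q]^D$, and a *key* is an element of $[D]\times[q]$. Let $h$ denote Hamming distance.

The actions are all words and all keys. On the ladder, one fixed action means wait and all others mean go. We add two kinds of states.

- **Word states** $(x,\ell)$, for each word $x$ and $\ell\in\{1,2,3\}$. Edges join $(x,1)$ to $(x,2)$, join $(x,2)$ to $(x,3)$, and join $(x,1)$ to $(x',1)$ when $h(x,x')=1$.
- **Absorbing outcome states.** Each word $a$ has a path of states $[a,0],\dots,[a,D]$. Each key $\alpha$ has an isolated state $[\alpha]$.

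From $(x,\ell)$, an action has two equally likely results.

- The first is an outcome state: $[a,h(x,a)]$ for a word $a$, or $[\alpha]$ for a key $\alpha$.
- The second is a ladder state: the trap if $\ell=3$ and the action is not $x$, and $(n,0,0)$ otherwise.

There is one feature $\phi_0$, and one feature $\phi_\theta$ for each key $\theta=(i,v)$:

| State | $\phi_0$ | $\phi_\theta$ |
|---|---|---|
| Ladder state | its cost | 0 |
| Word state | 0 | 0 |
| $[a,t]$ | $b\max\{t/D,1/q\}$ | $b\,\mathbf 1[a_i=v]$ |
| $[\alpha]$ | 0 | $b\,\mathbf 1[\alpha\ne\theta]$ |

Across any edge only $\phi_0$ can change, and it changes by at most $\eta$. For adjacent word states and a common action, the first results are equal or adjacent, and so are the second. Both Lipschitz conditions hold.

In instance $\theta$, the cost is $\phi_0+\phi_\theta$ and the reward is minus half the cost, so $\|\mathbf w\|_1=1$.

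Extend $\nu^*$ by reporting $(x,2)$ at each $(x,\ell)$ and being truthful at outcome states. The expert $\pi_\theta$ plays $x$ on reports $(x,2)$ and $(x,3)$, and plays the key $\theta$ on reports $(x,1)$. On the ladder it follows $\pi_E$. It uses one fixed action, independent of $\theta$, for go and at outcome states.

The report $(x,1)$ never occurs under $\nu^*$. The joint law of true states, reports and actions is therefore the same for every $\theta$. Properties 1 and 3 of Theorem 2 hold by construction.

Under $\nu^*$, the expert's cost from $(x,\ell)$ and its mean over word states are

$$Y_x=\frac{\gamma\Lambda}{12}\Big(\frac1q+\mathbf 1[x_i=v]\Big),\qquad Y=\frac{\gamma\Lambda}{6q}.$$

**Lemma 2.** *In instance $\theta$, the adversary $\nu^*$ is optimal against $\pi_\theta$. If a stationary $\pi$ has mean cost $Y_\pi$ over word states under $\nu^*$, then*

$$3q\,(Y-Y_\pi)_+\le\langle p,C_\pi-C\rangle.\tag{7}$$

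*Proof.* The ladder is closed under transitions and reports, so Lemma 1 applies to it. At $(x,3)$, every report induces $x$. At $(x,1)$ and $(x,2)$, a report induces either $x$, with cost $Y_x>0$, or $\theta$, with cost 0. Hence $\nu^*$ is optimal.

Put $\psi=\min\{1,C_\pi(s^\dagger)/\Lambda\}$. Consider the summed cost of the three states reported as $(x,2)$. Action $x$ gives at least $3Y_x$. Any other action sends $(x,3)$ to the trap with probability $1/2$, and so gives at least

$$\frac\gamma2C_\pi(s^\dagger)\ge\frac{\gamma\Lambda}2\psi\ge3Y_x\psi.$$

Averaging yields $Y_\pi\ge\psi Y$. Thus $Y-Y_\pi\le\frac\gamma{6q}(\Lambda-C_\pi(s^\dagger))_+$, and (5) gives (7). ∎

For $\theta=(i,v)$, define a second adversary $\nu_\theta$. At $(x,1)$ it reports $(y,1)$, where $y$ is $x$ with coordinate $i$ replaced by $v$. Elsewhere it is truthful.

**Lemma 3.** *Let $x$ and $\theta$ be independent and uniform. Any policy chosen independently of them has expected cost at least $\gamma\Lambda/24$ from $(x,1)$ under $\nu_\theta$ in instance $\theta$.*

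*Proof.* Given $i$, the reported word $y$ is uniform. Hence, given $y$, the index $i$ is uniform and $\theta=(i,y_i)$. Given $y$, the first action is independent of $(x,\theta)$.

A key equals $\theta$ with probability at most $1/D$. The expected one-step cost of its outcome state is therefore at least $b(1-1/D)$.

For a word $a$, we have $h(x,a)\ge h(y,a)-1$ and $\Pr(a_i=v\mid y)=1-h(y,a)/D$. The expected one-step cost of its outcome state is at least

$$b\left[\frac{h(y,a)-1}D+1-\frac{h(y,a)}D\right]=b\Big(1-\frac1D\Big).$$

The outcome state is entered with probability $1/2$ and is absorbing. The total expected cost is at least $\frac\gamma2Hb(1-1/D)\ge\gamma\Lambda/24$. ∎

**Completing the proof.** Take $q=\lceil96Z/\gamma^2\rceil$. Put weights $p$ on the ladder, total weight $3q$ uniformly on word states, and total weight 1 uniformly on outcome states. Let $P_0$ be these weights divided by their sum, which is at most $4q$.

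Costs from outcome states do not depend on the policy. By (7), $\pi_\theta$ is optimal among stationary policies against $\nu^*$, which is property 2. Since $\nu^*$ is also optimal against $\pi_\theta$, the expert is an RSO policy.

The learner's input does not depend on $\theta$. Average over $\theta$ and attack with $\nu_\theta$. The states $(x,1)$ have total weight $q$, and all costs are nonnegative. By Lemma 3, the learner's weighted cost exceeds the expert's by at least

$$\frac{q\gamma\Lambda}{24}-3qY-\frac{Z\Lambda}\gamma=\gamma\Lambda\Big(\frac q{24}-\frac12-\frac Z{\gamma^2}\Big)\ge\frac{q\gamma\Lambda}{48}.$$

Normalize the weights and convert costs to rewards. For some $\theta$,

$$J(\pi_\theta)-J(\hat\pi)\ge\gamma\Lambda/384.\tag{8}$$

This holds for every $n\ge1$ with $c_n\le1/2$. The depth chosen in (6) gives $\gamma F/4608$. ∎

### A.5 ANALYSIS OF ALGORITHM 1

The temperatures satisfy

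$$\sum_t\frac{2\sigma H}{\tau_t}=\beta,\qquad0\le K(\pi)\le\kappa:=\sum_t\gamma^t\tau_t\ln m\le\frac{8\sigma H^3\ln m}\beta.\tag{9}$$

**Step 1: the softmax policy.** For $f\in\mathcal F$, consider the equations

$$g_t=f+\gamma Pv_{t+1},\qquad v_t(s)=-\tau_t\ln\Big(\frac1{|\mathcal A|}\sum_a\exp(-g_t(s,a)/\tau_t)\Big).$$

They define a $\gamma$-contraction on bounded sequences $(v_t)_{t\ge0}$, whose fixed point is continuous in $f$. The contraction preserves $H\lambda$-Lipschitz sequences, since $\lambda+\gamma H\lambda=H\lambda$. Hence every $v_t$ and $g_t(\cdot,a)$ is $H\lambda$-Lipschitz.

Let $\pi^f_t(a|s)\propto\exp(-g_t(s,a)/\tau_t)$. Every action distribution $\zeta$ satisfies

$$\sum_a\zeta(a)g_t(s,a)+\tau_t\mathrm{KL}(\zeta\,\|\,\mathrm{uniform})=v_t(s)+\tau_t\mathrm{KL}(\zeta\,\|\,\pi_t^f(\cdot|s)).\tag{10}$$

Telescoping shows that $\pi^f$ attains $\Psi(f)=\mathbb Ev_0(S_0)$. Both $\Psi(f)$ and $\rho_f:=\rho_{\pi^f}$ are continuous in $f$. Since $\mathcal F$ is compact, step 4 of the algorithm has a maximizer. From now on, $f$ denotes that maximizer.

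**Step 2: an optimality condition.** Let $f'\in\mathcal F$ and $f_\xi=f+\xi(f'-f)\in\mathcal F$ for $\xi\in(0,1]$. Then

$$\xi\langle\rho_{f_\xi},f'-f\rangle\le\Psi(f_\xi)-\Psi(f)\le2\xi\langle\tilde\rho_E,f'-f\rangle.$$

The first inequality uses $\pi^{f_\xi}$ as a candidate in $\Psi(f)$, and the second uses the maximality of $f$. Dividing by $\xi$ and letting $\xi\to0$ gives

$$\langle\rho_f,f'-f\rangle\le2\langle\tilde\rho_E,f'-f\rangle.\tag{11}$$

**Step 3: two test functions.** Let $\rho_E$ be the true occupancy of $\pi_E\circ\nu^*$. Every $f'\in\mathcal F$ has $|\langle\rho_E-\tilde\rho_E,f'\rangle|\le\sigma H$.

Taking $f'=0$ in (11) gives $2\langle\tilde\rho_E,f\rangle\le\langle\rho_f,f\rangle\le\Psi(f)$. Since $\pi_E\circ\nu^*$ is a policy of the unperturbed MDP,

$$\Psi(f)\le\langle\rho_E,f\rangle+\kappa\le\tfrac12\Psi(f)+\sigma H+\kappa.$$

Therefore

$$\Psi(f)\le2\kappa+2\sigma H.\tag{12}$$

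Next take $f'=\max\{f,\Delta\}\in\mathcal F$. The expert is at least as good in $J$ as the zero-gap policy of Appendix A.1, so $\langle\rho_E,\Delta\rangle\le\sigma H$. Thus

$$\langle\rho_f,(\Delta-f)_+\rangle\le2\langle\tilde\rho_E,\Delta\rangle\le4\sigma H.\tag{13}$$

**Step 4: an arbitrary attack.** Let $\rho$ be the true occupancy of $\pi^f$ under any adversary. For $o\in B(s)$, the Lipschitz bounds and (10) give

$$\sum_a\pi_t^f(a|o)g_t(s,a)\le v_t(o)+\sigma H\le v_t(s)+2\sigma H.$$

Telescoping gives $\langle\rho,f\rangle\le\Psi(f)+2\sigma H^2$.

The Lipschitz bounds also give $\pi_t^f(a|o)\le\exp(2\sigma H/\tau_t)\,\pi_t^f(a|s)$. Multiplying along a true trajectory and using (9), we obtain $\rho\le\exp(\beta)\rho_f$.

Since $\Delta\le f+(\Delta-f)_+$, equations (12) and (13) yield

$$\langle\rho,\Delta\rangle\le2\kappa+2\sigma H+2\sigma H^2+4\sigma H\exp(\beta)\le\sigma H^3\Big(\frac{16\ln m}\beta+8\exp(\beta)\Big).$$

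Finally, $\exp(\beta)=\sqrt{\ln m}\le\ln m/\ln\ln m$ and $\sigma\le2H\eta$. By (2), the regret is at most $80H^4\eta\ln m/\ln\ln m$. ∎

Together with Theorem 2, this proves all the upper bounds in Theorem 3.

### A.6 LOWER BOUNDS IN THEOREM 3

For $\gamma<1/2$, apply (8) with $n=1$. The number of actions depends only on $\gamma$, and $\Lambda\ge\eta$, so the regret is $\Omega_\gamma(\eta)$.

For $\gamma\ge1/2$, write $D_n=1+\lceil c_n/\eta\rceil$.

**Lemma 4.** *Fix $\gamma\ge1/2$. There is a constant $M_\gamma$ with the following property. For every $n\ge1$ with $c_n\le1/2$, some model satisfying Assumption 1 has $\ln|\mathcal A|\le M_\gamma D_n\ln D_n$ and forces regret at least $\eta D_n/M_\gamma$.*

*Proof.* Write $D=D_n$. Since $\gamma H\ge1$, we have $\Lambda\ge\eta+c_n\ge\eta D/2$.

*Case $\gamma>1/2$.* Here $c_j=\Theta_\gamma(\eta(2\gamma)^j)$ for $j\ge1$. Hence $z=O_\gamma(1)$ and $n=O_\gamma(\ln D)$. In Appendix A.4 we then have $\ln q=O_\gamma(\ln D)$ and $|\mathcal A|=q^D+qD$. The claim follows from (8).

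*Case $\gamma=1/2$.* Use the states and actions of Appendix A.4 with $q=24D$, so that $\ln|\mathcal A|=O(D\ln D)$. Lemmas 2 and 3 hold for this $q$.

Add a path $s_1-s_0-s_2$ of *root states* with zero features. For each key $\alpha$, add an isolated absorbing outcome state $[\alpha]'$ with $\phi_0=Y/(2H)$ and $\phi_\theta=b\,\mathbf 1[\alpha\ne\theta]$. Fix distinct words $a^1,a^2$. The transitions from a root state are as follows.

- A key $\alpha$ leads to $[\alpha]'$.
- A word $a$ leads with probability $1/2$ to a uniformly random word state. Otherwise it leads to a ladder state. That state is $(0,0,1)$ if the root is $s_j$ with $j\in\{1,2\}$ and $a\ne a^j$, and is $(0,0,0)$ in all other cases.

Both Lipschitz conditions still hold.

The expert plays $a^1,\theta,a^2$ on reports $s_1,s_0,s_2$, respectively. At every root state, every available report gives it cost $\gamma Y/2$. So $\nu^*$ remains optimal if it reports $s_1$ at $s_0$ and is truthful at the other new states. The demonstrations again do not depend on $\theta$.

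Use the following initial weights: $p$ on the ladder, total weight 1 uniformly on word states, total weight 1 uniformly on outcome states, weight 1 on $s_0$, and weight $N$ on each of $s_1,s_2$.

We check that the expert is an RSO policy for every $N>0$. Test a stationary $\pi$ against the adversary that reports $s_0$ at all root states and otherwise follows $\nu^*$.

- From $s_1$ and $s_2$, a key gives summed cost at least $\gamma Y$. A word differs from $a^1$ or from $a^2$, so it gives summed cost at least $\gamma H\eta/2$. This is at least $\gamma Y$, because $Y=\gamma Hb/q$ and $b\le D\eta/6$. The expert's summed cost is exactly $\gamma Y$.
- From $s_0$, the cost is at least $\frac\gamma2\min\{Y,Y_\pi\}$.

The weighted saving of $\pi$ outside the ladder is therefore at most $2(Y-Y_\pi)_+$. By (7), its excess cost on the ladder is at least as large. Hence the expert is an RSO policy.

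Now attack a learner with $\nu_\theta$, truthful at the new states, and average over $\theta$. From $s_1$ or $s_2$, its first action is independent of $\theta$.

- A key has expected cost at least $\gamma Hb/2=\gamma\Lambda/12$.
- A word leads with probability $1/6$ to a state $(x,1)$, with $(x,\theta)$ uniform given the past. By Lemma 3, its expected cost is at least $\gamma^2\Lambda/144$.

The expert pays $\gamma Y/2=\gamma^2\Lambda/(12q)\le\gamma^2\Lambda/576$. The excess cost from these two states is thus at least $\gamma^2\Lambda/192$. All costs are bounded, so for sufficiently large $N$ the regret is at least $\gamma^2\Lambda/400$ for some $\theta$. ∎

To finish, note that $D_1=2$ and $D_{n+1}\le3D_n$. For $m$ large enough in terms of $\gamma$, there is a largest $n\ge1$ with

$$c_n\le1/2\qquad\text{and}\qquad M_\gamma D_n\ln D_n\le\ln m.$$

If $c_{n+1}>1/2$, then $\eta D_n\ge c_n>1/6$. Otherwise $3M_\gamma D_n\ln(3D_n)>\ln m$, which implies $D_n=\Omega_\gamma(\ln m/\ln\ln m)$. In both cases Lemma 4 gives

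$$\mathcal R_m(\gamma,\eta)=\Omega_\gamma\!\left(\min\left\{1,\ \eta\,\frac{\ln m}{\ln\ln m}\right\}\right).\qquad∎$$
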